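\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\FR}{f_\rho}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Optimal Convergence for Kernel Regression with\\ Limited Kernel Evaluations and Rounds of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many kernel evaluations are needed for nonparametric regression over a reproducing kernel Hilbert space (RKHS), and how this number depends on the number of parallel rounds in which the evaluations are made. Under the standard regularity and capacity conditions, with exponents $\zeta,\gamma\in(0,1]$, we determine the minimax generalization error, up to logarithmic factors, for every sample size $N$, every budget of evaluations and every number of rounds. In one round, the optimal rate costs $\min\{N^{1+1/(2\zeta+\gamma)},N^2\}$ evaluations. Thus no pattern of evaluations fixed in advance improves on divide-and-conquer, and none is subquadratic when $2\zeta+\gamma\le1$. Two rounds have their own exponent, which we find exactly. Three rounds reduce the cost to $N^{1+\gamma/(2\zeta+\gamma)}$, which is always subquadratic, and further rounds do not help. The lower bounds hold for all algorithms that access the inputs through the kernel, including nonlinear predictors that compare the test point with the whole sample at no cost.
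\end{abstract}

\section{Introduction}

In supervised learning, one observes $N$ independent input-output pairs and has to predict the output at a new input. For kernel methods with the square loss, the statistical side of this problem is well understood. If the regression function has regularity $\zeta$ and the RKHS has capacity exponent $\gamma$, the best possible generalization error is of order $N^{-2\zeta/(2\zeta+\gamma)}$ \citep{cdv,jco}.

The classical algorithms reach this rate by forming all $N^2$ entries of the kernel matrix. Two kinds of algorithms avoid doing so. Those of the first kind fix in advance the entries that they will use, so that all evaluations can be made at once, on any number of processors. Examples are Nystr\"om methods with uniform sampling \citep{bach,rcr} and divide-and-conquer methods \citep{zdw}. \citet{lc} proved that distributed stochastic gradient methods (SGM) and distributed spectral algorithms keep the optimal rate with about $N^{1+1/(2\zeta+\gamma)}$ entries, provided that $\zeta\le 1$ and $2\zeta+\gamma>1$. They conjectured that the last condition is necessary, on the grounds that a difficult problem leaves no room for computational savings.

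Algorithms of the second kind use the entries already seen to choose the next ones. Recursive leverage score sampling \citep{mm,bless} works in about $\log N$ successive rounds, and lowers the cost to about $N^{1+\gamma/(2\zeta+\gamma)}$ when the regression function is in the RKHS.

These results are upper bounds. They do not say whether a better fixed pattern of entries exists, how many rounds are needed, or whether adaptive algorithms could be much cheaper still. The known lower bounds \citep{cms,fwy} concern the solution of the empirical optimization problem, and do not apply to the generalization error of an arbitrary predictor.

In this paper, we answer these questions by determining the minimax error as a function of the sample size, the number of kernel evaluations and the number of rounds. Our contributions, all up to logarithmic factors, are as follows.
\begin{itemize}
\renewcommand{\labelitemi}{$-$}
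\item We prove that the exponent of \citet{lc} is the best possible among all one-round algorithms. For $2\zeta+\gamma\le1$, such algorithms need $N^2$ evaluations, which confirms their conjecture for every non-adaptive method.
\item We find the exact cost of two-round algorithms. It is always subquadratic, so a single adaptive step gives polynomial savings even for difficult problems.
\item We give a three-round algorithm whose cost is the sample size times the effective dimension, and prove that no number of rounds does better. We also identify the problems for which the third round is necessary.
\end{itemize}

The rest of the paper is organized as follows. Section~\ref{sec:setting} introduces the learning problem. Section~\ref{sec:main} defines the algorithms under study and states the main results. Section~\ref{sec:alg} presents the optimal algorithm, and Section~\ref{sec:disc} discusses related work. The lower bounds are proved in Section~\ref{sec:lower}, and the upper bounds in the appendix.

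\section{Supervised Learning Problems}\label{sec:setting}

Let $\rho$ be a probability measure on $X\times\R$ with marginal $\rho_X$, and let $(x_i,y_i)_{i=1}^N$ be independent samples from $\rho$. The regression function is $\FR(x)=\int y\,d\rho(y|x)$. The generalization error of a predictor $f$ is $\|f-\FR\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

Let $K$ be a measurable positive semidefinite kernel on $X$ with separable RKHS $H$, and write $K_x=K(x,\cdot)$. The covariance operator on $H$ is $\T=\int K_x\otimes K_x\,d\rho_X$, and the integral operator on $L^2_{\rho_X}$ is $\LK f=\int f(x)K_x\,d\rho_X$. They have the same nonzero eigenvalues. The effective dimension of a positive trace class operator $A$ is $\Nd_A(\mu)=\tr(A(A+\mu)^{-1})$.

\section{Learning with Limited Kernel Evaluations}\label{sec:main}

In this section, we first define algorithms with a given budget and number of rounds. We then state their minimax error and comment on it.

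\subsection{Algorithms with $r$ Rounds}

\begin{definition}
Let $N\ge2$, $Q\ge1$ and $r\in\{1,2,\dots,\infty\}$. An $(N,Q,r)$-algorithm is a randomized procedure of the following form.
\begin{enumerate}
\item It receives the outputs $y_1,\dots,y_N$.
\item In each of at most $r$ rounds, it chooses a set of pairs $(i,j)$, depending on all that it has seen, and receives the values $K(x_i,x_j)$. It never asks for more than $Q$ values in total.
\item For a test input $x$, it receives $K(x,x)$ and $K(x,x_1),\dots,K(x,x_N)$. It returns a prediction $\hat f(x)$, which may be any measurable function of all that it has seen.
\end{enumerate}
\end{definition}

Arithmetic and memory are unrestricted, and the evaluations in the last step are free. Distributed SGM and distributed spectral algorithms have $r=1$, since they only use pairs within the blocks of a random partition. This remains so if the local solutions are combined by any other rule in place of averaging.

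\subsection{Minimax Generalization Errors}

We make the following three assumptions, with $\zeta>0$ and $\gamma\in(0,1]$.

\begin{assumption}\label{as:1}
For all $x$, $K(x,x)\le1$ and $\int y^2d\rho(y|x)\le1$.
\end{assumption}
\begin{assumption}\label{as:2}
$\FR=\LK^\zeta g$ for some $g$ with $\|g\|_\rho\le1$.
\end{assumption}
\begin{assumption}\label{as:3}
$\Nd_\T(\mu)\le\mu^{-\gamma}$ for all $\mu>0$.
\end{assumption}

These are the boundedness, regularity and capacity conditions of \citet{lc}, with all constants set to one. Other constants are handled by rescaling $K$ and $y$. Define
$$
\Risk_r(N,Q)=\inf\ \sup\ \E\|\hat f-\FR\|_\rho^2,
$$
where the infimum is over all $(N,Q,r)$-algorithms, and the supremum is over all $(X,K,\rho)$ satisfying Assumptions~\ref{as:1}--\ref{as:3}.

We write $a\lessapprox b$ if $a\le C(\log 2N)^Cb$ for some $C$ depending only on $\zeta$ and $\gamma$, and $a\approx b$ if $a\lessapprox b\lessapprox a$. Let
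\begin{equation}\label{eq:betastar}
\nu=2\zeta+\gamma,\qquad \bar\nu=\nu\wedge1,\qquad
\beta_*=\frac{(2-\gamma)(\nu+\bar\nu)+2\gamma(1-\bar\nu)}{3-2\gamma},
\end{equation}
and
$$
\beta_1=\nu+\bar\nu,\qquad \beta_2=(\nu+\gamma)\vee\beta_*,\qquad \beta_r=\nu+\gamma\quad\text{for }3\le r\le\infty .
$$

\begin{theorem}\label{thm:main}
Let $\zeta,\gamma\in(0,1]$. For all $N\ge2$, $Q\ge1$ and $1\le r\le\infty$,
\begin{equation}\label{eq:main}
\Risk_r(N,Q)\approx N^{-2\zeta/\nu}+Q^{-2\zeta/\beta_r}.
\end{equation}
Moreover, for every $\zeta>0$ and $\gamma\in(0,1]$ there is $C_{\zeta,\gamma}>0$ such that
\begin{equation}\label{eq:lower}
\Risk_r(N,Q)\ge C_{\zeta,\gamma}(\log N)^{-2\zeta/\gamma}\big(N^{-2\zeta/\nu}+Q^{-2\zeta/\beta_r}\big).
\end{equation}
The bound \eqref{eq:lower} holds even if $y\in\{-1,1\}$, $K$ is the linear kernel on a finite subset of a Euclidean sphere, and $\rho_X$ is known.
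\end{theorem}

The first term in \eqref{eq:main} is the statistical error, and the second is the price of the budget. To compare the exponents, note that
\begin{equation}\label{eq:compare}
(3-2\gamma)(\beta_*-\nu-\gamma)=
\begin{cases}(1-\gamma)(2-2\gamma-\nu),&\text{if }\nu\ge1,\\ (1-2\gamma)(\nu-\gamma),&\text{if }\nu\le1.\end{cases}
\end{equation}
Balancing the two terms gives the following result.

\begin{corollary}\label{cor:cost}
Let $\zeta,\gamma\in(0,1]$. Up to logarithmic factors, $N^{\beta_r/\nu}$ kernel evaluations are necessary and sufficient to reach the rate $N^{-2\zeta/\nu}$ in $r$ rounds. The smallest number of rounds that allows the least possible cost $N^{1+\gamma/\nu}$ is one if $\gamma=1$, three if $\nu\vee1<2-2\gamma$, and two otherwise.
\end{corollary}

We make three comments. First, suppose that we only know that $\FR$ lies in a ball of $H$, so that $\zeta=1/2$ and $\gamma=1$. Then the rate $N^{-1/2}$ costs $N^{3/2}$ evaluations for every $r$. The exponent $3/2$ in the running time of distributed SGM therefore cannot be improved by any algorithm that accesses the inputs through the kernel.

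Second, the three costs can all be different, even when $\FR\in H$. For $\zeta=1/2$ and $\gamma=1/4$, they are $N^{9/5}$, $N^{63/50}$ and $N^{6/5}$.

Third, for $\nu\le1$ and $r=1$, the error in \eqref{eq:main} is $(N\wedge\sqrt Q)^{-2\zeta/\nu}$. So the best one-round algorithm keeps $\sqrt Q$ samples and discards the rest. Adaptivity changes this: for $\zeta=\gamma=1/4$, the three costs are $N^2$, $N^{22/15}$ and $N^{4/3}$.

\section{Learning in at Most Three Rounds}\label{sec:alg}

In this section, we first construct an approximate feature map and an algorithm that computes it. We then define the estimators and state their convergence rate.

\subsection{The Feature Map and the Algorithm}

Let $N\ge6$, and call the numbers $1,2,4,\dots$ dyadic. Let $n$ be the largest dyadic number with $3n\le N$, and put
$$
\lambda=n^{-1/\nu},\qquad d=\lambda^{-\gamma},\qquad\text{so that}\quad d/n=\lambda^{2\zeta}.
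$$
We split $3n$ samples into three sequences of length $n$. The position of a sample point in its sequence is its \emph{rank}. Let $m_0$ and $m_1$ be the smallest dyadic numbers with $m_0\ge d$ and $m_1\ge n\wedge\lambda^{-1}=\lambda^{-\bar\nu}$. A \emph{scale} is a dyadic $m\in[m_0,m_1]$. Every scale satisfies $2\le m\le n$ and $\lambda m\le2$.

For each scale $m$, scan the points of rank $1,\dots,m$ in the first sequence. Keep a point $x$ if the squared distance in $H$ from $K_x$ to the span of the points already kept exceeds $\lambda m$. The kept points form the \emph{dictionary} $D_m$. Let $W_{m,j}$ be the span of the $K_x$ with $x\in D_m$ of rank at most $j$. We say that $x\in X$ is \emph{$(m,j)$-covered} if $\operatorname{dist}^2(K_x,W_{m,j})\le\lambda m$.

For $x\in X$, let $m(x)$ be the smallest scale $m$ for which $x$ is $(m,m)$-covered, and let $j(x)$ be the smallest dyadic $j$ for which $x$ is $(m(x),j)$-covered. The sets $S=\{x:m(x)=m,\ j(x)=j\}$ are called \emph{cells}, and $X_0$ is the set of inputs that lie in no cell. The \emph{centers} of $S$ are the points of the second sequence that lie in $S$ and have rank at most $m/2$. Let $P_S$ be the orthogonal projection onto the span of $W_{m,j}$ and the centers of $S$. Our feature map is
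$$
\phi(x)=P_SK_x\quad\text{for }x\in S,\qquad \phi(x)=0\quad\text{for }x\in X_0 .
$$
It depends only on the first two sequences. Although the dictionaries are defined sequentially, Algorithm~\ref{alg} computes $\phi$ in at most three rounds. Each round works on a region $ij\le B_t$ of pairs of ranks, and removes enough points to make a larger region affordable in the next round.

\begin{algorithm}[htb]
\caption{Kernel evaluations in $r\in\{1,2,3\}$ rounds}\label{alg}
For each scale $m$, let $(B_1,\dots,B_r)$ be
$$
(nm)\ \text{ if }r=1,\qquad(\lambda^{-\beta_2},\,nm)\ \text{ if }r=2,\qquad(nd,\ n\sqrt{dm},\ nm)\ \text{ if }r=3 .
$$
Initially, all $3n$ points are $m$-active for every scale $m$. Attach an independent uniform variable $\xi_i\in[0,1]$ to each point of the third sequence. In round $t=1,\dots,r$, evaluate the following pairs.
\begin{enumerate}
\item For each scale $m$, all pairs of $m$-active points whose ranks $i,j$ satisfy $j\le m$ and $ij\le B_t$.
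\item If $t=1$, the diagonal, and all pairs containing a point of rank at most $m_0$.
\item If $t=r$, all pairs in $A\times A$. Here $A$ consists of the points of rank at most $m_0$ and, for each $m$, the $m$-active points of rank at most $m$.
\item If $t=r$ and $\zeta>1/2$, all pairs between $A$ and the selected points. A point of the third sequence is selected if $\xi_i\le\lambda m_0$, or if it is $m$-active for some $m$ with $\xi_i\le2\lambda m$.
\end{enumerate}
After round $t<r$, a point of rank $i$ ceases to be $m$-active if it is $(m,j)$-covered for some dyadic $j\le m$ with $j<i$ and $ij\le B_t$.
\end{algorithm}

\subsection{Optimal Convergence}

From now on in this section, $(x_i,y_i)_{i=1}^n$ denotes the third sequence.

For $\zeta\le1/2$ and a test input $x_0$, let $G=(\la\phi(x_i),\phi(x_l)\ra_H)_{i,l=0}^n$, and set
\begin{equation}\label{eq:est1}
\hat f(x_0)=\sum_{l=1}^nF_{0l}\,y_l,\qquad F=G\big(G+(n+1)\lambda\big)^{-1}.
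\end{equation}

For $\zeta>1/2$, we have $\lambda m_1\ge1$, so $X_0$ is empty. In this case, the bias caused by replacing $K_x$ with $\phi(x)$ has to be corrected. With $C_0$ from Lemma~\ref{lem:conc}, put
$$
\tilde\lambda=8C_0\lambda(1+\log_2n)^2\log n,\qquad q_i=1\wedge\lambda m(x_i).
$$
Take $t_*=\log_2n$ disjoint batches of size $s=\lfloor n/t_*\rfloor$ from the third sequence. Let $w_0=0$, and let $\bar w_t$ denote the projection of $w_t$ onto the unit ball of $H$. On the $t$-th batch, compute
\begin{equation}\label{eq:est2}
\begin{split}
y_i'&=y_i-\frac{\mathbf 1_{\{\xi_i\le q_i\}}}{q_i}\la\bar w_{t-1},K_{x_i}-\phi(x_i)\ra_H,\\
w_t&=\arg\min_{w\in H}\ \frac1s\sum_i\big(y_i'-\la w,\phi(x_i)\ra_H\big)^2+36\tilde\lambda\|w\|_H^2 .
\end{split}
\end{equation}
The output is $\hat f=w_{t_*}$.

\begin{theorem}\label{thm:upper}
Let $\zeta,\gamma\in(0,1]$, $N\ge6$ and $r\in\{1,2,3\}$. There is a budget $Q\lessapprox N^{\beta_r/\nu}$ with the following property. Run Algorithm~\ref{alg}, stop with $\hat f=0$ if it would exceed $Q$ evaluations, and otherwise use \eqref{eq:est1} or \eqref{eq:est2}. This is an $(N,Q,r)$-algorithm, and under Assumptions~\ref{as:1}--\ref{as:3},
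$$
\E\|\hat f-\FR\|_\rho^2\lessapprox N^{-2\zeta/\nu}.
$$
\end{theorem}

\section{Discussion}\label{sec:disc}

In this section, we compare our results with related work. Table~\ref{tab} summarizes the costs.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm&Range ($\zeta\le1$)&Rounds&Evaluations\\\hline
Uniform Nystr\"om \citep{rcr}&$\zeta\ge1/2$&1&$N^{1+1/\nu}$\\
Distributed SGM \citep{lc}&$\nu>1$&1&$N^{1+1/\nu+\epsilon}$\\
Leverage scores \citep{bless}&$\zeta\ge1/2$&$O(\log N)$&$N^{1+\gamma/\nu}$\\\hline
Upper and lower bound [Corollary~\ref{cor:cost}]&all&1&$N^{1+1/\nu}\wedge N^2$\\
Upper and lower bound [Corollary~\ref{cor:cost}]&all&2&$N^{1+\gamma/\nu}\vee N^{\beta_*/\nu}$\\
Upper and lower bound [Corollary~\ref{cor:cost}]&all&$\ge3$&$N^{1+\gamma/\nu}$\\\hline
\end{tabular}
\caption{Number of kernel entries used to reach the rate $N^{-2\zeta/\nu}$, up to logarithmic factors. Here $\nu=2\zeta+\gamma$, and $\epsilon>0$ is arbitrary.}\label{tab}
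\end{table}

We first review lower bounds. \citet{cms} introduced the model with a budget of kernel evaluations, and bounded the optimization error of a coefficient vector. For the square loss, with regularization and accuracy both of order $N^{-1/2}$, their bound requires $N^{4/3}$ evaluations. \citet{fwy} proved that approximating the coefficient vector of kernel ridge regression in relative error costs $N$ times the effective dimension. This answered a variant of a question of \citet{eam}, and they left open a tight bound for the statistical risk. Theorem~\ref{thm:main} with $r=\infty$ gives such a bound in the minimax sense. Neither work considers rounds. For particular kernels, \citet{lsc} showed that the number of blocks in averaged kernel ridge regression cannot be increased, whereas our one-round bound covers all patterns and all estimators.

Our hard problems follow \citet{cms} and \citet{fwy} in hiding a partition into mutually orthogonal clusters. Their blocks are constant, and such blocks are easy for prediction: one averages the $y_i$ with $K(x,x_i)\ne0$, with no training at all. We give each cluster an inner geometry that makes the values $K(x,x_i)$ uninformative by themselves (Lemma~\ref{lem:gadget}). For two rounds, we add two families of decoy clusters. Rounds have been studied for the related problem of recovering a partition exactly from same-cluster queries \citep{bms}.

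We next credit the ingredients of the upper bound. The rule defining $D_m$ is the approximate linear dependence test of \citet{emm}. Running a greedy scan in parallel on prefixes of a random order is an idea of \citet{bfs}. Estimator \eqref{eq:est1} is the forecaster of \citet{vovk} and \citet{aw}, with a leave-one-out analysis in the manner of \citet{fw}. That the rate $N^{-2\zeta/\nu}$ can be reached when $\nu<1$ is due to \citet{jco}, for bounded outputs and with the full kernel matrix. The correction in \eqref{eq:est2} is a randomized debiasing step, as in \citet{rg}. To our knowledge, the schedule $ij\le B_t$ and the decomposition into cells, which together give the exact exponents, are new.

We end with the limits of our results. First, the upper bounds count kernel evaluations only. The arithmetic cost is polynomial, but we do not claim that it is optimal. Second, the model excludes methods that read the coordinates of the inputs, such as random features, and methods that resume training after seeing the test point. Third, for $\zeta>1$ we prove only the lower bound. Finally, the algorithm uses $\zeta$ and $\gamma$, and we have not optimized the logarithmic factors.

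\section{Proofs for the Lower Bounds}\label{sec:lower}

In this section, we prove \eqref{eq:lower}. We first construct the hard problems. We then show that an algorithm learns only from sample points that it has compared with another point of the same cluster, and estimate the number of such points.

\subsection{The Hard Problems}

Let $D=\lceil96\log N\rceil$.

\begin{lemma}\label{lem:gadget}
There are a finitely supported random unit vector $v\in\R^{D+3}$ and a vector $h$ with the following properties.\\
1) The type $\sigma(v)=\la h,v\ra$ is uniform on $\{-1,1\}$.\\
2) $h$ is a combination of eigenvectors of $\Sigma=\E vv^\top$ with eigenvalues at least $1/36$.\\
3) For each $v_0$ of type $1$ in the support, the laws of $\la v_0,v\ra$ given $\sigma(v)=1$ and given $\sigma(v)=-1$ are within $2N^{-3}$ in total variation.
\end{lemma}

\begin{proof}
Let $z$ be uniform on $\{-1,1\}^D$, and let $t$ be the mean of its coordinates, clipped to $[-1/4,1/4]$. With probability $1/2$ each, set
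$$
v=\frac1{\sqrt2}\Big(\frac z{\sqrt D},\,1,\,0,\,0\Big)\qquad\text{or}\qquad
v=\frac1{\sqrt2}\Big(0,\ 1+t,\ \frac{2+t}4,\ \pm\sqrt{2-(1+t)^2-\tfrac{(2+t)^2}{16}}\Big),
$$
with an independent uniform sign. The square root is real, as $(5/4)^2+(9/16)^2<2$. For $h=\sqrt2\,(0,1,-4,0)$, the two cases have types $1$ and $-1$. This proves 1).

The plane of coordinates $D+1$ and $D+2$ contains $h$. It is invariant under $\Sigma$, because $z$ and the sign are centered. Since $\E t=0$, the restriction of $\Sigma$ to this plane dominates $\frac14\left(\begin{smallmatrix}2&1/2\\1/2&1/4\end{smallmatrix}\right)$. The smaller eigenvalue of this matrix is at least its determinant divided by its trace, which is $1/36$. This proves 2).

Given type $1$, the variable $2\la v_0,v\ra-1$ is distributed as the mean of $D$ uniform signs. Given type $-1$, it is the clipped mean. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-D/32}\le2N^{-3}$.
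\end{proof}

A \emph{cluster problem} is defined as follows. An input is a pair $x=(a,v)$, where the cluster $a$ is drawn from a finite set with probabilities $\pi(a)$, and $v$ is drawn independently as in Lemma~\ref{lem:gadget}. For some $c\in(0,1]$, the kernel is
$$
K\big((a,v),(a',v')\big)=c\,\mathbf 1_{\{a=a'\}}\la v,v'\ra .
$$
This is a linear kernel on a sphere of radius $\sqrt c$. There are $k$ \emph{target} clusters, each of probability $\pi$, with total mass $p=k\pi$. Given $\alpha\in(0,1/2]$ and a sign $\theta_a$ for each target cluster, the output $y\in\{-1,1\}$ has conditional mean
$$
\FR(a,v)=\alpha\,\theta_a\,\sigma(v)\quad\text{on target clusters},\qquad \FR=0\quad\text{elsewhere}.
$$
For every $\theta$, the output $y$ is uniform and independent of the cluster $a$. We use this fact repeatedly.

Assumption~\ref{as:1} clearly holds. If $\Sigma e=se$ with $s>0$, then the function equal to $\la e,v\ra$ on cluster $a$ and to zero elsewhere is an eigenfunction of $\LK$ with eigenvalue $c\pi(a)s$. All nonzero eigenvalues arise in this way. Since $\|\FR\|_\rho^2=\alpha^2p$ and $u/(u+\mu)\le(u/\mu)^\gamma$, Assumptions~\ref{as:2} and~\ref{as:3} hold whenever
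\begin{equation}\label{eq:valid}
\alpha^2p\le(c\pi/36)^{2\zeta}\qquad\text{and}\qquad(D+3)\sum_a\big(c\pi(a)\big)^\gamma\le1 .
\end{equation}

\subsection{Reduction to Matched Points}

Fix an algorithm, draw the signs $\theta_a$ independently and uniformly, and write $x_i=(a_i,v_i)$. Two distinct indices are \emph{partners} if their pair has been evaluated. An index is \emph{matched} if it has a partner in its own cluster. Let $\tau_a$ be the number of matched indices in cluster $a$ at the end of training, and put
$$
\eta_a=\E[1\wedge\alpha^2\tau_a],\qquad \eta=\frac1k\sum_{a\text{ target}}\eta_a .
$$

\begin{proposition}\label{pro:reduce}
If $\eta\le1/10$, then $\E\|\hat f-\FR\|_\rho^2\ge\alpha^2p/8$.
\end{proposition}

\begin{proof}
We use Assouad's method. Fix a target cluster $a$ and a test input $x=(a,v_0)$ of type $1$, so that $\FR(x)=\alpha\theta_a$. Let $\mathcal F$ consist of the random choices of the algorithm, all $a_i$ and $y_i$, the $v_i$ with $a_i\ne a$, and the signs other than $\theta_a$. Then $\mathcal F$ is independent of $\theta_a$. Given $\mathcal F$ and $\theta_a$, the $v_i$ with $a_i=a$ are independent. Each has type $1$ with probability $(1+\alpha\theta_ay_i)/2$, and its law given its type does not depend on $\theta_a$.

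Reveal these $v_i$ one at a time, as their indices become matched. We call $\mathcal F$ together with the revealed vectors the \emph{record}. The record determines all values received in training. At each stage, it also determines which vector is revealed next, if any. Each revealed vector contributes
$$
\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2
$$
to the Kullback--Leibler divergence between the cases $\theta_a=1$ and $\theta_a=-1$, in either direction.

Stop the record after $\lfloor\alpha^{-2}\rfloor$ vectors. By the chain rule and Pinsker's inequality, applied in the direction with the smaller divergence, the two laws of the stopped record are within $\sqrt{3\eta_a/2}$ in total variation. The stopped record determines whether $\tau_a>\alpha^{-2}$, and outside this event it equals the full record. Under at least one of the two laws, this event has probability at most $\eta_a$. Hence the laws of the full record are within $\sqrt{3\eta_a/2}+\eta_a$.

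The only values at the test input that the record does not determine are $c\la v_0,v_i\ra$ for the unrevealed $v_i$. Given the record and $\theta_a$, these vectors are still independent with the laws described above. By Part 3) of Lemma~\ref{lem:gadget}, changing $\theta_a$ moves the law of each such value by at most $2\alpha N^{-3}$. So the laws $P_+$ and $P_-$ of $\hat f(x)$ given $\theta_a=\pm1$ satisfy
$$
\operatorname{TV}(P_+,P_-)\le\sqrt{3\eta_a/2}+\eta_a+N^{-2}.
$$
Integrating $\frac12(u-\alpha)^2+\frac12(u+\alpha)^2\ge\alpha^2$ against $P_+\wedge P_-$ gives
$$
\E(\hat f(x)-\FR(x))^2\ge\alpha^2\big(1-\operatorname{TV}(P_+,P_-)\big).
$$
The inputs of type $1$ in cluster $a$ have mass $\pi/2$. Summing over $a$ and using Jensen's inequality, we get
$$
\E\|\hat f-\FR\|_\rho^2\ge\frac{\alpha^2p}2\Big(1-\sqrt{3\eta/2}-\eta-\frac14\Big)\ge\frac{\alpha^2p}8 .
$$
\end{proof}

\subsection{Estimating the Number of Matched Points}

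\begin{lemma}\label{lem:count}
For every $(N,Q,r)$-algorithm, the following results hold.\\
1) $\eta\le\alpha^2N\pi$ and $\eta\le4\alpha^2Q/k^2$.\\
2) If $r=1$, then $\eta\le2\alpha^2Q\pi^2$.\\
3) Let $r=2$. Suppose that for $\ell=1,2$ there is a family $\mathcal C_\ell$ of $k_\ell$ clusters, each of probability $\pi_\ell$, and put $p_\ell=k_\ell\pi_\ell$. Then
\begin{equation}\label{eq:two}
\eta\le Q\pi^2+4Q\pi\pi_2+4\alpha^2Q\pi\pi_1+\frac{8\alpha^2Q\pi^2}{p_1p_2}.
\end{equation}
\end{lemma}

\begin{proof}
1) The first bound follows from $\E\tau_a\le N\pi$. For the second, list the evaluations of each round in a fixed order, and fix an index $i$. Consider the modified run in which every evaluation between $i$ and another index returns zero. This run is independent of $a_i$. Let $b_1,\dots,b_g$ be the distinct target clusters of the partners of $i$ in this run, in order of appearance. The true run makes the same evaluations up to and including the first one that matches $i$. Thus, given the modified run and the other clusters, $i$ is matched in a target cluster with probability $g\pi$.

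If $a_i$ is a target cluster other than $b_1,\dots,b_{l-1}$, then the true run compares $i$ with a point of $b_l$. So the expected number of partners of $i$ in the true run is at least
$$
\E\sum_{l=1}^g(k-l+1)\pi\ge\frac k2\,\E[g\pi].
$$
The numbers of partners sum to at most $2Q$. Hence $\sum_{a\text{ target}}\E\tau_a\le4Q/k$.

2) The pairs of the first round depend only on the outputs and on the random choices of the algorithm. They are therefore independent of the clusters. Each pair of distinct indices lies in a given target cluster with probability $\pi^2$, so $\E\tau_a\le2Q\pi^2$.

3) Say that $i$ is \emph{$\ell$-screened} if at least $k_\ell/2$ of its first-round partners lie in clusters of $\mathcal C_\ell$. If $i$ has $\Delta_i$ first-round partners, then by Markov's inequality this has conditional probability at most $2\Delta_i\pi_\ell$, independently of $a_i$. So a given target cluster contains at most $4Q\pi\pi_\ell$ such indices in expectation.

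Call a target cluster \emph{lost} if it contains an index that is matched in the first round or is $2$-screened. This has probability at most $Q\pi^2+4Q\pi\pi_2$, which gives the first two terms of \eqref{eq:two}. The $1$-screened indices give the third term.

Any other matched index $i$ in a target cluster that is not lost has a partner $j$ such that
\begin{enumerate}
\item[(a)] the pair is not evaluated in the first round, $i$ is not $1$-screened, and $j$ is not $2$-screened;
\item[(b)] neither $i$ nor $j$ is matched in the first round;
\item[(c)] the pair is evaluated in the second round;
\item[(d)] $a_i=a_j$ is a target cluster.
\end{enumerate}
Fix $i\ne j$, and condition on everything except $x_i$ and $x_j$. This determines whether (a) holds, and leaves $a_i$ and $a_j$ independent with their original law. Suppose that (a) holds. The first-round partners of $i$ then miss at least half of $\mathcal C_1$, and those of $j$ miss at least half of $\mathcal C_2$. So (b) has conditional probability at least $p_1p_2/4$.

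On the event (b), the first-round values do not depend on $x_i$ and $x_j$. Hence (c) holds either on all of this event or on none of it. Since (d) has conditional probability $k\pi^2$, we obtain
$$
\Pr\big(\text{(a), (b), (c), (d)}\big)\le\frac{4k\pi^2}{p_1p_2}\Pr\big(\text{(c)}\big).
$$
The sum over ordered pairs is at most $8Qk\pi^2/(p_1p_2)$, which gives the last term.
\end{proof}

\subsection{Deriving the Lower Bounds}

\begin{proof}[Proof of \eqref{eq:lower}]
Let $\lambda\in(0,1]$ and $c_0\in[\lambda^{1-\gamma},\lambda^{1-\bar\nu}]$, both to be chosen below. For $\mu\in(0,1]$ with $\mu^{1-\gamma}\le c_0$, a \emph{family with parameter $\mu$} consists of $\lceil\mu^{-\gamma}\rceil$ equally likely clusters of total mass $\mu^{1-\gamma}/(4c_0)\le1/4$. Each of its clusters has probability between $\mu/(8c_0)$ and $\mu/(4c_0)$. The family therefore contributes at most $2$ to $\sum_a(c_0\pi(a))^\gamma$.

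The target clusters form a family with parameter $\lambda$. We add at most two other families, and put the remaining mass on a single cluster. Set
$$
\Lambda=\big(7(D+3)\big)^{1/\gamma},\qquad c=\frac{c_0}\Lambda,\qquad\alpha^2=\frac1{16p}\Big(\frac\lambda{288\Lambda}\Big)^{2\zeta}.
$$
Then \eqref{eq:valid} holds, and
\begin{equation}\label{eq:alpha}
\alpha^2\le c_0\lambda^{\nu-1}/4\le1/4,\qquad\alpha^2\pi\le\lambda^\nu/16 .
\end{equation}
If $\eta\le1/10$ for every algorithm, Proposition~\ref{pro:reduce} gives
\begin{equation}\label{eq:final}
\Risk_r(N,Q)\ge\frac1{128}\Big(\frac\lambda{288\Lambda}\Big)^{2\zeta}.
\end{equation}
We now apply Lemma~\ref{lem:count} and \eqref{eq:alpha} in four ways.

\emph{Sample size.} For any $c_0$, we have $\eta\le N\lambda^\nu/16$. So \eqref{eq:final} holds with $\lambda=N^{-1/\nu}$.

\emph{Any number of rounds.} Take $c_0=\lambda^{1-\gamma}$. Then $\alpha^2\le\lambda^{2\zeta}/4$ and $k\ge\lambda^{-\gamma}$, so $\eta\le Q\lambda^{\nu+\gamma}$.

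\emph{One round.} Take $c_0=\lambda^{1-\bar\nu}$. Then $\pi\le\lambda^{\bar\nu}/4$, so $\eta\le Q\lambda^{\nu+\bar\nu}$.

\emph{Two rounds.} We may assume that $\beta_*>\nu+\gamma$. Then $\beta_*\le2\bar\nu$. Indeed, for $\nu\ge1$, \eqref{eq:compare} gives $\nu+1<3-2\gamma$, so $\beta_*<2-\gamma$. For $\nu\le1$, the claim is equivalent to $\gamma\le\nu$. Take $c_0=\lambda^{1-\bar\nu}$, and let $\mathcal C_1$ and $\mathcal C_2$ be families with parameters
$$
\mu_1=c_0\lambda^{\beta_*-\nu},\qquad\mu_2=c_0\lambda^{\beta_*-\bar\nu}.
$$
These are admissible, since $\mu_2\le\mu_1\le c_0\lambda^\gamma$ and $\lambda^{1-\gamma}\le c_0$. We have $\pi_1\le\lambda^{\beta_*-\nu}/4$ and $\pi_2\le\lambda^{\beta_*-\bar\nu}/4$. By \eqref{eq:betastar},
$$
16\,p_1p_2=\lambda^{(1-\gamma)(2\beta_*-\nu-\bar\nu)-2\gamma(1-\bar\nu)}=\lambda^{\nu+\bar\nu-\beta_*}.
$$
Substituting into \eqref{eq:two} gives $\eta\le(\frac1{16}+\frac14+\frac1{16}+2)\,Q\lambda^{\beta_*}$.

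Thus, for every $r$, we can arrange that $\eta\le3Q\lambda^{\beta_r}$. So \eqref{eq:final} also holds with $\lambda=(30Q)^{-1/\beta_r}$. Since $\Lambda$ is of order $(\log N)^{1/\gamma}$, the result follows.
\end{proof}

\appendix
\section{Proofs for the Upper Bounds}

We use the notation of Section~\ref{sec:alg}. Until the last subsection, we analyze the procedure without its stopping rule. ``With high probability'' means outside an event of probability $\lessapprox n^{-3}$.

\subsection{Correctness of the Algorithm}

\begin{lemma}\label{lem:correct}
The steps of Algorithm~\ref{alg} and the estimators \eqref{eq:est1} and \eqref{eq:est2} can be carried out from the available kernel values.
\end{lemma}

\begin{proof}
Fix a scale $m$. A point of $D_m$ is not covered by the points of smaller rank, so it always remains $m$-active. The scan defining $D_m$ may therefore skip inactive points.

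Suppose that a point of rank $i$ is $m$-active in round $t$, and let $j\le m$ satisfy $j<i$ and $ij\le B_t$. In this round, the active points of rank at most $j$ are compared with each other and with this point. This determines the part of $D_m$ of rank at most $j$, and whether the point is $(m,j)$-covered. So the updates can be carried out.

The last round determines all of $D_m$. Each point has then been compared either with all of $D_m$, or with a dyadic prefix of $D_m$ that covers it. Hence the cells of all sample points are known, and so are the centers. A point in a cell $S$ with indices $(m,j)$ has been compared with the generators of $W_{m,j}$. It has also been compared with the centers of $S$. For $m=m_0$ this is Step 2, and for $m>m_0$ it holds because all points of $S$ remain $(m/2)$-active throughout.

All dictionaries and centers lie in $A$, whose kernel matrix is known. So for $x$ in the third sequence, $\phi(x)$ is a known combination of the $K_a$ with $a\in A$. The same holds for a test input, which is compared with all sample points. Finally, in \eqref{eq:est2} each $w_t$ is such a combination, and every point with $\xi_i\le q_i$ is selected in Step 4.
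\end{proof}

\subsection{Estimating the Number of Evaluations}

\begin{lemma}\label{lem:survive}
Let $g_{m,j}$ be the $\rho_X$-mass of the inputs that are not $(m,j)$-covered. With high probability, for all scales $m$ and all dyadic $j\le m$,
$$
g_{m,j}\lessapprox(\lambda m)^{-\gamma}j^{\gamma-1}.
$$
\end{lemma}

\begin{proof}
Let $c=\lambda m$, and let $Z_j$ be the number of points of $D_m$ of rank at most $j$. Their kernel matrix has determinant at least $c^{Z_j}$. Let $\mathbf K$ be the kernel matrix of the first $j$ points of the first sequence. Expanding in principal minors gives $e^{Z_j}\le\det(I+e\mathbf K/c)$.

By the Cauchy--Binet formula, a principal minor of order $l$ has expectation $l!$ times the $l$-th elementary symmetric function of the eigenvalues of $\T$. Since $\binom jl\,l!\le j^l$, Assumption~\ref{as:3} gives
$$
\log\E e^{Z_j}\le\log\det(I+ej\T/c)=\int_{c/(ej)}^\infty\Nd_\T(\mu)\frac{d\mu}\mu\le\frac{(ej/c)^\gamma}\gamma .
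$$
Given the earlier points, the point of rank $l$ is kept with probability $g_{m,l-1}$. Hence $\exp(\frac12\sum_{l\le j}g_{m,l-1}-Z_j)$ is a supermartingale. Moreover, $g_{m,l}$ is non-increasing in $l$. Applying Markov's inequality twice, we get, with probability at least $1-2n^{-3}$,
$$
jg_{m,j}/2\le Z_j+3\log n\le(ej/c)^\gamma/\gamma+6\log n .
$$
As $j/c\ge1/2$, a union bound finishes the proof.
\end{proof}

\begin{proposition}\label{pro:cost}
With high probability, Algorithm~\ref{alg} makes $\lessapprox\lambda^{-\beta_r}$ evaluations.
\end{proposition}

\begin{proof}
Step 2 costs $\lessapprox nd=\lambda^{-\nu-\gamma}\le\lambda^{-\beta_r}$. If $r=1$, every off-diagonal pair contains a point of rank at most $m_1$, so the total cost is $\lessapprox nm_1\le2\lambda^{-\beta_1}$. Now let $r\ge2$. In the first round, Step 1 costs $\lessapprox B_1=\lambda^{-\beta_r}$.

\emph{Active points.} We use that a sum of independent Bernoulli variables exceeds twice its mean plus $3\log n$ with probability at most $n^{-3}$. Fix a scale $m$, a round $t<r$ and a dyadic $I\le n$. Let $j$ be the largest dyadic number not exceeding $\min\{m,I/2,B_t/I\}$. A point with rank in $(I/2,I]$ is independent of $W_{m,j}$, and it stays $m$-active after round $t$ only if it is not $(m,j)$-covered. By Lemma~\ref{lem:survive}, with high probability the number of these points that stay $m$-active is
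$$
\lessapprox I(\lambda m)^{-\gamma}\min\{m,I,B_t/I\}^{\gamma-1}.
$$
If no such $j$ exists, this bound is trivial. Let $a_{m,t}(I)$ be the number of $m$-active points of rank at most $I$ after round $t$. Summing over dyadic ranges gives
\begin{equation}\label{eq:active}
a_{m,t}(I)\lessapprox d\Big(1+\frac Im\Big)+b_{m,t}(I),\qquad b_{m,t}(I)=(\lambda m)^{-\gamma}I^{2-\gamma}B_t^{\gamma-1}.
\end{equation}

\emph{Step 1 in round $t+1$.} It suffices to bound $a_{m,t}(I)a_{m,t}(J)$ for dyadic $I\le n$ and $J\le m$ with $IJ\le4B_{t+1}$. We have $a_{m,t}(I)\le3n$ and $a_{m,t}(J)\le3m$. So if the first term of \eqref{eq:active} dominates for $I$ or for $J$, the product is $\lessapprox nd$. Otherwise it is $\lessapprox\Gamma_{m,t}$, where
$$
\Gamma_{m,t}=(\lambda m)^{-2\gamma}B_{t+1}^{2-\gamma}B_t^{-2(1-\gamma)}.
$$

For $r=2$, the bound $\Gamma_{m,1}\lessapprox\lambda^{-\beta_2}$ is equivalent to
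$$
(\lambda m)^{-2\gamma}(nm)^{2-\gamma}\lessapprox\lambda^{-(3-2\gamma)\beta_2}.
$$
The left-hand side is monotone in $m$, so we check the two ends. At $m=\lambda^{-\bar\nu}$, it equals $\lambda^{-(3-2\gamma)\beta_*}$. At $m=d$, it equals $d^{2(1-\gamma)}(nd)^{2-\gamma}\le(nd)^{3-2\gamma}$. Both are at most $\lambda^{-(3-2\gamma)\beta_2}$.

For $r=3$, put $z=m/d\in[1,n/d]$. Then
$$
\Gamma_{m,1}=nd\,(d/n)^{1-\gamma}z^{1-5\gamma/2}\le nd,\qquad\Gamma_{m,2}=nd\,(d/n)^{1-\gamma}z^{1-2\gamma}\le nd .
$$

\emph{Step 3.} The case $I=J=m$ above gives $|A|^2\lessapprox d^2+\max_ma_{m,r-1}(m)^2\lessapprox\lambda^{-\beta_r}$.

\emph{Step 4.} Here $\nu>1$, so $\lambda n\ge1$. The $\xi_i$ are independent of the active sets. By \eqref{eq:active}, with high probability the number $n'$ of selected points and the size of $A$ satisfy
$$
n'\lessapprox\lambda nd+\max_m\lambda m\,b_{m,r-1}(n),\qquad|A|\lessapprox d+\max_mb_{m,r-1}(m).
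$$
We also have $n'\le n$ and $|A|\le6/\lambda$. So if the first term dominates in either bound, then $n'|A|\lessapprox nd$. Since $B_{r-1}$ is constant in $m$ or proportional to $\sqrt m$, both maxima are attained at $m=m_1$. Their product is therefore at most $2\Gamma_{m_1,r-1}\lessapprox\lambda^{-\beta_r}$.
\end{proof}

\subsection{Estimating the Approximation Error}

We use the following consequence of Bernstein's inequality for operators. See \citet[Lemma 3.6]{rcaro} for $\mu\le\|C\|$. For $\mu>\|C\|$ it is trivial.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $e_1,\dots,e_s$ be i.i.d.\ in a separable Hilbert space, with $\|e_1\|^2\le b$. Put $C=\E[e_1\otimes e_1]$ and $\hat C=\frac1s\sum_ie_i\otimes e_i$. If $\delta\in(0,1/2]$ and $\mu\ge C_0bs^{-1}\log(s/\delta)$, then $C+\mu\preceq2(\hat C+\mu)$ with probability at least $1-\delta$.
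\end{lemma}

Let $\T_\phi=\int\phi(x)\otimes\phi(x)\,d\rho_X$.

\begin{proposition}\label{pro:approx}
We always have $\Nd_{\T_\phi}(\lambda)\lessapprox d$. With high probability over the first two sequences,
\begin{equation}\label{eq:approx}
\rho_X(X_0)\lessapprox\lambda^{2\zeta}\qquad\text{and}\qquad\int_{X\setminus X_0}\la w,K_x-\phi(x)\ra_H^2\,d\rho_X\le\tilde\lambda\|w\|_H^2\quad\text{for all }w\in H.
\end{equation}
\end{proposition}

\begin{proof}
There are at most $(1+\log_2n)^2$ cells, and $\T_\phi\preceq\sum_SP_S\T P_S$. The map $A\mapsto\Nd_A(\lambda)$ is monotone and subadditive, and the eigenvalues of $P_S\T P_S$ are dominated by those of $\T$. This proves the first claim.

If $\nu\ge1$, then $\lambda m_1\ge1$ and $X_0$ is empty. Otherwise $m_1=n$, and Lemma~\ref{lem:survive} gives $\rho_X(X_0)\le g_{n,n}\lessapprox d/n=\lambda^{2\zeta}$.

Condition on the first sequence, which fixes the cells. For a cell $S$ with indices $(m,j)$, let $e(x)$ be the component of $K_x$ orthogonal to $W_{m,j}$ if $x\in S$, and zero otherwise. Then $\|e(x)\|_H^2\le\lambda m$. Apply Lemma~\ref{lem:conc} to the values of $e$ at the first $m/2$ points of the second sequence, with $\delta=n^{-3}$ and $\mu=8C_0\lambda\log n$. These values lie in the range of $P_S$, so $(I-P_S)\hat C=0$, and hence $(I-P_S)C(I-P_S)\preceq\mu$. On $S$, we have $K_x-\phi(x)=(I-P_S)e(x)$. Summing over the cells proves \eqref{eq:approx}.
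\end{proof}

\subsection{Deriving Total Errors}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $Q$ according to Proposition~\ref{pro:cost}. By Lemma~\ref{lem:correct}, the procedure is an $(N,Q,r)$-algorithm. Since $|\FR|\le1$, the stopping rule adds $\lessapprox n^{-3}$ to the error, and we may ignore it. We condition on the first two sequences, which fixes $\phi$.

\medskip\noindent\emph{The case $\zeta\le1/2$.} Let $(x_0,y_0)$ be a new sample, and put $\mathbf f=(\FR(x_i))_{i=0}^n$. By exchangeability, Assumption~\ref{as:1} and $0\preceq F\preceq I$,
\begin{align*}
(n+1)\,\E\|\hat f-\FR\|_\rho^2&=\E\sum_{i=0}^n\Big(\FR(x_i)-\sum_{l\ne i}F_{il}y_l\Big)^2\\
&\le\E\Big[2\|(I-F)\mathbf f\|^2+2\sum_iF_{ii}^2+\sum_{i\ne l}F_{il}^2\Big]\le2\,\E\big[\mathbf f^\top(I-F)\mathbf f+\tr F\big].
\end{align*}
In particular, the error is always at most $4$, so we may assume \eqref{eq:approx}. We have
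$$
\mathbf f^\top(I-F)\mathbf f=\min_{w\in H}\ \sum_{i=0}^n\big(\FR(x_i)-\la w,\phi(x_i)\ra_H\big)^2+(n+1)\lambda\|w\|_H^2 .
$$
Also $\E\tr F\le\Nd_{\T_\phi}(\lambda)$, because $A\mapsto\Nd_A(\lambda)$ is concave. Thus, for every $w\in H$,
$$
\E\|\hat f-\FR\|_\rho^2\le2\|\FR-\la w,\phi(\cdot)\ra_H\|_\rho^2+2\lambda\|w\|_H^2+2\Nd_{\T_\phi}(\lambda)/n .
$$
Take $w=(\T+\lambda)^{-1}\int\FR(x)K_x\,d\rho_X$. By Assumption~\ref{as:2} and the spectral theorem, $\|w-\FR\|_\rho\le\lambda^\zeta$ and $\|w\|_H\le\lambda^{\zeta-1/2}$. By \eqref{eq:approx},
$$
\|\FR-\la w,\phi(\cdot)\ra_H\|_\rho^2\le\rho_X(X_0)+2\lambda^{2\zeta}+2\tilde\lambda\lambda^{2\zeta-1}\lessapprox\lambda^{2\zeta}.
$$
The other two terms are also $\lessapprox\lambda^{2\zeta}$, as $d/n=\lambda^{2\zeta}$.

\medskip\noindent\emph{The case $1/2<\zeta\le1$.} Now $\lambda\ge1/n$, and $\FR$ agrees almost everywhere with $f_H=\T^{\zeta-1/2}h$ for some $h$ with $\|h\|_H\le1$. In particular, $\|f_H\|_H\le1$. Put $\mu=36\tilde\lambda$ and $\|w\|_\mu^2=\|w\|_\rho^2+\mu\|w\|_H^2$.

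Fix $t$ and condition on the earlier batches. Since $\|K_{x_i}-\phi(x_i)\|_H^2\le q_i$, we have $\E[y_i'^2|x_i]\le4$. Comparing with $w=0$ in \eqref{eq:est2} gives $\mu\|w_t\|_H^2\le\frac1s\sum_iy_i'^2$. Hence
\begin{equation}\label{eq:crude}
\E\big[\|w_t-f_H\|_\mu^2\ \big|\ \text{inputs of the batch}\big]\le(1+\mu)(8/\mu+2)\lessapprox n .
\end{equation}
So the failure of \eqref{eq:approx} contributes $\lessapprox n^{-2}$ to the error, and we may assume \eqref{eq:approx}. Write
$$
y_i'=\la f_H,\phi(x_i)\ra_H+\delta_i+\epsilon_i,\qquad\delta_i=\la f_H-\bar w_{t-1},K_{x_i}-\phi(x_i)\ra_H .
$$
Then $\E[\epsilon_i|x_i]=0$, $\E[\epsilon_i^2|x_i]\le4$ and $\E\delta_i^2\le\tilde\lambda\|w_{t-1}-f_H\|_H^2$. With $\hat\T=\frac1s\sum_i\phi(x_i)\otimes\phi(x_i)$, we have
$$
w_t-f_H=(\hat\T+\mu)^{-1}\Big(-\mu f_H+\frac1s\sum_i\delta_i\phi(x_i)+\frac1s\sum_i\epsilon_i\phi(x_i)\Big).
$$
By \eqref{eq:approx}, $\T\preceq2\T_\phi+2\tilde\lambda$. Together with Lemma~\ref{lem:conc}, this shows that
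$$
\T+\mu\preceq3(\T_\phi+\mu)\preceq6(\hat\T+\mu)
$$
with probability at least $1-n^{-3}$ over the inputs of the batch. On this event,
$$
\|w_t-f_H\|_\mu^2\le18\Big(6\mu^2\|(\T+\mu)^{-1/2}f_H\|_H^2+\frac1s\sum_i\delta_i^2+2\Big\|(\T_\phi+\mu)^{-1/2}\frac1s\sum_i\epsilon_i\phi(x_i)\Big\|_H^2\Big).
$$
The first term in the parentheses is at most $6\mu^{2\zeta}$, since $0\le2\zeta-1\le1$. The last has expectation at most $8\Nd_{\T_\phi}(\mu)/s\lessapprox\lambda^{2\zeta}$. Off this event we use \eqref{eq:crude}. As $18\tilde\lambda=\mu/2$, we obtain
$$
\E\|w_t-f_H\|_\mu^2\le\tfrac12\,\E\|w_{t-1}-f_H\|_\mu^2+\Delta,\qquad\Delta\lessapprox\lambda^{2\zeta}.
$$
After $t_*=\log_2n$ steps, $\E\|\hat f-\FR\|_\rho^2\le(1+\mu)/n+2\Delta\lessapprox\lambda^{2\zeta}$.

In both cases the result follows, since $n>N/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was proved in Section~\ref{sec:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $r\wedge3$ rounds to the first
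$$
N'=N\wedge\Big\lfloor\big(Q/(C\log^C2N)\big)^{\nu/\beta_r}\Big\rfloor
$$
samples, with $C$ large enough that the budget is at most $Q$. The error is $\lessapprox(N')^{-2\zeta/\nu}$, which gives \eqref{eq:main}. If $N'<6$, we output zero. The error is then at most one, while $N<6$ or $Q\lessapprox1$, so \eqref{eq:main} holds in this case too.
\end{proof}

\end{document}
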